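# The Regret of Minimum Description Length (MDL) Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

MDL regularization wraps an online learner and weights each feature by a *benefit score*, the loss that the feature has saved so far. The regret of this method is determined with no assumption on how the scores evolve. For smooth losses with curvature, wrapping a base algorithm whose regret against the zero predictor is $R_0$ adds $O(\sqrt{T(1+R_0)})$ regret per feature over $T$ rounds. The bound is tight. In logistic regression, the wrapper raises the regret of gradient descent from $O(\sqrt T)$ to $\Theta(T^{3/4})$, already for two binary features and i.i.d. data from a well-specified model. The best constant learning rate gives $\Theta(T^{2/3})$. A benefit threshold $\mu$ applied in training costs $\Omega(\sqrt{\mu T})$ for every base algorithm. Both costs can be avoided. With a betting base algorithm and a randomized threshold applied only in prediction, the regret is $O(\sqrt{T\log T})$ per useful feature, and pruning costs $O(\mu)$ per feature.

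**Keywords:** Minimum Description Length (MDL), online learning, feature selection, regret

## 1. Introduction and Overview

An online learner pays for every coefficient it estimates, including those that should be zero. Shamir (2015) proposed to avoid this cost by scoring each feature with the cumulative difference between the losses without and with it, and suppressing features with low scores. With gradient descent as the base algorithm, that work states regret $O(m\sqrt T)+O(k)$ when $m$ out of $k$ features are useful. The guarantee assumes that the scores produced by the algorithm grow fast enough in the right directions, which is expected there to hold for logistic regression.

This leaves a basic question. *Does selecting features by their benefit preserve the regret guarantee of the algorithm that is wrapped?* Even sublinear regret is not evident. Each coordinate is trained on a gradient taken at its own trial point, which is generally not the point played, so the per-coordinate guarantees do not add up.

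We show that the wrapper keeps the regret sublinear but takes a square root of the average regret. The upper bound holds because the error in a coordinate's gradient is controlled by a quantity that also raises its score. The lower bound holds because features that jointly save $\varepsilon$ per round may save only $\varepsilon^2$ one at a time. Gradient descent with rate $\eta$ charges each of them about $\eta$ per round, so they stay suppressed until $\varepsilon$ reaches $\sqrt\eta$. For a fixed number of features, the bounds match up to constants, uniformly over the learning rate and all four parameters of the method.

That features can be useless alone and useful together is classical (see, e.g., Guyon and Elisseeff, 2003). Zhang et al. (2017) used nearly collinear pairs to prove slow rates for batch estimators with coordinate-separable penalties, and our examples follow the same idea. A quadratic gap between individual and joint gains also appears in collaborative prediction (Collina et al., 2025). Methods that protect a default prediction (Even-Dar et al., 2008; Sani et al., 2014) could be run per coordinate on the gradient at the played point, but their analyses do not cover the feedback used here. Parameter-free algorithms (Streeter and McMahan, 2012; Orabona and Pál, 2016) already attain $O(m\sqrt{T\log T}+k)$ without selecting features. Our last result shows that this rate survives selection by benefit, at an additional price that does not grow with $T$.

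**Paper Outline:** Section 2 sets the notation, and Section 3 describes the algorithm. Section 4 gives the upper and lower bounds. Section 5 compares the two places where a threshold can be applied. Proofs are in the appendices.

## 2. Problem Formulation, Background, and Notation

In round $t\le T$, the learner plays $\mathbf x_t\in[-1,1]^k$ and incurs loss $f_t(\mathbf x_t)$. For $\mathbf u\in[-1,1]^k$,
$$\mathrm{Regret}(\mathbf u)\triangleq\sum_{t=1}^T\,[f_t(\mathbf x_t)-f_t(\mathbf u)].$$
Each $f_t$ is convex and differentiable, $|\partial_if_t|\le1$, and $\partial_if_t$ is 1-Lipschitz in coordinate $i$. We write $D_{1:t}\triangleq\sum_{\tau\le t}D_\tau$, $z^+\triangleq\max\{z,0\}$, $\sigma(z)\triangleq1/(1+e^{-z})$, and $\mathrm{sign}(0)\triangleq1$. The $i$th unit vector is $\mathbf e_i$.

In *logistic regression*, $f_t(\mathbf x)=\log(1+e^{-y_t\mathbf a_t\cdot\mathbf x})$, with $\mathbf a_t\in[-1,1]^k$ and $y_t\in\{-1,1\}$. We call $\mathbf a_t\cdot\mathbf x_t$ the *played log-odds*.

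A *base algorithm* runs separately in each coordinate. It proposes $\bar x_t\in[-1,1]$, starting from $0$, and receives a gradient $\bar g_t\in[-1,1]$. It has guarantee $R$ if, for every gradient sequence,
$$\sum_{\tau\le t}\bar g_\tau(\bar x_\tau-u)\le R(u)\qquad\forall\,t\le T,\ u\in[-1,1].$$
Let $R_0\triangleq R(0)$.

*Stochastic Gradient Descent (SGD)* clips $\bar x_t-\eta_t\bar g_t$ to $[-1,1]$. By the standard analysis (Zinkevich, 2003), a constant rate $\eta$ gives $R(u)=u^2/(2\eta)+\eta T/2$, and $\eta_t=1/\sqrt t$ gives $R(u)=3\sqrt T$. Without a wrapper, the regret is at most $\sum_iR(u_i)$.

## 3. The MDL Regularization Algorithm

The parameters are a scale $\rho\in(0,1]$, a prior log-odds $\xi\le0$, a threshold $\mu\in[-\infty,\infty)$, and a floor $\gamma\in[-\infty,0]$. The first three define the *gate*
$$w(B)\triangleq\sigma(\rho B+\xi)\,\mathbf 1\{B>\mu\}.$$

**Algorithm 1** (Shamir, 2015). Set $B_{i,1}=0$. In each round $t$, for every coordinate $i$:

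1. Play $x_{i,t}=w(B_{i,t})\,\bar x_{i,t}$.
2. Let $h_{i,t}(v)$ be the loss $f_t$ at $\mathbf x_t$ with coordinate $i$ replaced by $v$.
3. Let $\Delta_{i,t}=h_{i,t}(0)-h_{i,t}(\bar x_{i,t})$, and set $B_{i,t+1}=\max\{\gamma,\,B_{i,t}+\Delta_{i,t}\}$.
4. Pass $\bar g_{i,t}=h'_{i,t}(\bar x_{i,t})$ to the base algorithm.

The case $\rho=1$, $\mu=-\infty$ is the *MDL Mixture*, Algorithm 3 of Shamir (2015).

The gate enters the bounds mainly through the score at which it opens,
$$b\triangleq\max\{\mu,\,(1-\xi)/\rho\}\ge1 .$$
Indeed,
$$w(B)\le\tfrac34\ \text{ for }B\le b,\qquad 1-w(B)\le\omega(B)\triangleq\min\{1,e^{1-B/b}\}\ \text{ for all }B.\tag{1}$$
The first inequality holds because $w(b)\le\sigma(1)$. The second holds because $\rho B+\xi\ge B/b$ when $B>b$.

The analysis uses the *convexity gap*
$$D_{i,t}\triangleq\Delta_{i,t}+\bar g_{i,t}\bar x_{i,t}=\int_0^{\bar x_{i,t}}\big[h'_{i,t}(\bar x_{i,t})-h'_{i,t}(v)\big]\,dv\in[0,\tfrac12].\tag{2}$$
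A run has *curvature constant* $\kappa$ if $\Delta_{i,t}^2\le\kappa D_{i,t}$ for all $i$ and $t$. In logistic regression with played log-odds in $[-Z,Z]$, the inequality $\sigma'(z)\ge e^{-|z|}/4$ gives
$$\Delta_{i,t}^2\le a_{i,t}^2\bar x_{i,t}^2\le\kappa D_{i,t},\qquad\kappa=8e^{Z+1}.\tag{3}$$
If every example has at most $d$ nonzero features, then $Z=d$ is always valid.

## 4. Analysis and Regret Bounds

### 4.1 Regret for Any Base Algorithm

The first observation is that a score is bounded below by a nondecreasing sequence.

**Lemma 1** *Let $Q\triangleq R_0+3b$. For every feature $i$,*
$$B_{i,t+1}\ge D_{i,1:t}-R_0\quad\forall t,\qquad\text{and}\qquad\sum_{t=1}^T\omega(B_{i,t})\,D_{i,t}\le Q .$$

In particular, a feature whose accumulated gap exceeds $R_0+\mu$ never leaves the model, whatever the later data. The second inequality limits the gap that can accumulate while the gate is not fully open. It leads to the following bound.

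**Theorem 2** *For every run of Algorithm 1 with curvature constant $\kappa$, and every $\mathbf u$,*
$$\mathrm{Regret}(\mathbf u)\le\sum_{i=1}^kR(u_i)+\|\mathbf u\|_1\sqrt{2TQ}+k\big(2b+3\rho\min\{T,\kappa Q\}\big)+k\sqrt{3\kappa TQ}.\tag{4}$$
*If $\mu=-\infty$, the last term is absent, and $\kappa=\infty$ is allowed.*

The first term is the guarantee of the base algorithm. The second is the price of training on gradients at points that were not played. The last two are the price of moving the gates. Appendix A gives the proofs. It also shows that curvature is needed, since the MDL Mixture can have linear regret on linear losses.

### 4.2 Regret with Gradient Descent

The second term of (4) cannot be improved. Let $\eta_0\triangleq2400^{-2}$.

**Theorem 3** *Let the base algorithm be SGD with constant rate $\eta\in[1/T,\eta_0]$. Let $m\in[2,k]$ be even, with $m^2(\eta+b/T)\le1$. There is a logistic regression sequence with binary features, and a comparator $\mathbf u$ with $m$ nonzero entries, for which the played log-odds stay in $[-1,1]$ and*
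$$\mathrm{Regret}(\mathbf u)\ge c\,m\sqrt{T(\eta T+b)},$$
*where $c>0$ is an absolute constant.*

The proof uses only that $w$ is nondecreasing and that $w(b)\le3/4$. Replacing the Sigmoid by another monotone gate therefore does not help.

**Corollary 4** *Fix $k\ge2$. For SGD with constant rate $\eta\in[1/T,\eta_0]$, and for all $\rho,\xi,\mu,\gamma$ with $b\le T/8$, the worst-case regret of Algorithm 1 in logistic regression is*
$$\Theta\Big(\frac1\eta+T\sqrt\eta+\sqrt{bT}\Big),$$
*with constants that depend only on $k$.*

For fixed gate parameters, the usual rate $\eta=T^{-1/2}$ gives $\Theta(T^{3/4})$. The best rate is of order $T^{-2/3}$, and it gives $\Theta(T^{2/3})$.

The gap persists with more features. For $\eta=T^{-1/2}$ and $k=m\approx T^{1/4}/2$, Theorem 3 gives *linear* regret, while SGD alone has regret $O(T^{3/4})$ on the same sequence.

In the worst case, the wrapper also fails to remove the cost of useless features.

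**Proposition 5** *Fix $\rho,\xi,\mu,\gamma$, and let the base algorithm be SGD with $\eta=T^{-1/2}$. For large $T$ and even $k\le\sqrt T/2$, there is a logistic regression sequence with played log-odds in $[-1,1]$ for which $\mathrm{Regret}(\mathbf 0)=\Omega(k\sqrt T)$.*

Consider the MDL Mixture with fixed $\xi$ and $\eta=T^{-1/2}$, on runs with bounded played log-odds. In the ranges above, Theorems 2 and 3 and Proposition 5 show that its worst-case regret against $m$-sparse comparators is
$$\Theta\big(mT^{3/4}+k\sqrt T\big).$$
Both terms exceed those of $O(m\sqrt T)+O(k)$ by a power of $T$. The results of this subsection are proved in Appendix B.

### 4.3 Regret on Well-Specified Data

The exponent $3/4$ does not require an adversary. For $\varepsilon\le1/4$, let $P_\varepsilon$ be the following distribution on two features. The vector $\mathbf a$ equals $(1,1)$ with probability $1-2\varepsilon$, and equals each of $\mathbf e_1$ and $\mathbf e_2$ with probability $\varepsilon$. The label is $1$ with probability $\sigma(\mathbf a\cdot\mathbf u^*)$, where $\mathbf u^*=(1,-1)$.

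**Theorem 6** *Let $\gamma=-\infty$, and let the base algorithm be SGD with $\eta_t=\eta_1t^{-\beta}$, where $\eta_1\in(0,1]$ and $\beta\in(0,1)$. Let $\theta=1/2000$, and draw the examples i.i.d. from $P_\varepsilon$ with $\varepsilon=\theta\sqrt{\eta_T}$. For all large $T$,*
$$\mathbb E\,\mathrm{Regret}(\mathbf u^*)\ge c\,T^{1-\beta/2},$$
*where $c>0$ depends only on $\rho,\eta_1,\beta$. If also $\eta_1\le\theta$, and $\xi$ is below a constant depending on $\rho,\eta_1,\beta$, then with probability at least $1/2$, $\|\mathbf x_t\|_\infty\le\theta\sqrt{\eta_t}$ in every round.*

The proof is in Appendix C. For $\beta=1/2$, the bound matches Theorem 2. SGD on both features has regret $O(\sqrt T)$, so the MDL Mixture loses $\Omega(T^{3/4})$ in expectation to the best feature subset. A growth condition strong enough to imply Theorem 2 of Shamir (2015) must therefore fail for some well-specified logistic models.

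## 5. Thresholding in Training and in Prediction

In Algorithm 1, a feature below the threshold is invisible to the other features during training. The *Regularized MDL Mixture*, Algorithm 4 of Shamir (2015), instead trains the MDL Mixture and applies the threshold only to the prediction. That work treats the first as an approximation of the second. The price of the threshold can, however, be very different in the two.

**Proposition 7** *Let $\gamma=-\infty$ and $240\le\mu\le T$, and draw the examples i.i.d. from $P_\varepsilon$ with $\varepsilon^2=\mu/(40T)$. For every base algorithm, Algorithm 1 has $\mathbb E\,\mathrm{Regret}(\mathbf u^*)=\Omega(\sqrt{\mu T})$. The same holds with a random threshold that is at least $\mu$.*

Theorem 2 calls for a base algorithm with small $R_0$, and Proposition 7 calls for keeping the threshold out of training. For the base algorithm, we use the Krichevsky–Trofimov bettor
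$$v_t=-\frac{\tilde g_{1:t-1}}t\Big(1-\sum_{\tau<t}\tilde g_\tau v_\tau\Big).$$
For inputs $\tilde g_t\in[-1,1]$, its regret against any $|u|\le1$, up to any round $t\le T$, is at most $1+O(|u|\sqrt{T\log T})$ (Orabona and Pál, 2016).

Following Cutkosky (2020), let $\bar x_t$ be $v_t$ clipped to $[-1,1]$. Let $\tilde g_t=0$ if $\bar g_t(v_t-\bar x_t)<0$, and $\tilde g_t=\bar g_t$ otherwise. Then $\bar g_t(\bar x_t-u)\le\tilde g_t(v_t-u)$ for $|u|\le1$. The clipped bettor thus has the same guarantee, with $R_0=1$.

**Algorithm 2** (parameters $\xi\le0$ and $\mu\ge1$).

1. Draw $\mu'$ once, uniformly from $[\mu,2\mu]$.
2. Train the MDL Mixture with $\gamma=-\infty$ over the clipped bettor, obtaining $\mathbf x_t$ and $\mathbf B_t$.
3. Predict with $x^R_{i,t}=x_{i,t}\,\mathbf 1\{B_{i,t}>\mu'\}$.

**Theorem 8** *For every fixed logistic regression sequence of length $T\ge2$ with at most $d$ nonzero features per example, and every $\mathbf u$, Algorithm 2 satisfies*
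$$\mathbb E\,\mathrm{Regret}(\mathbf u)\le C\,\|\mathbf u\|_1\sqrt{T\log T}+C\sum_{i=1}^k\Big(1+\min\{\mu,\,B_{i,T+1}^+\}\Big),$$
*where $C$ depends only on $d$ and $\xi$.*

Every feature used in a prediction has already shown a benefit above $\mu$. Enforcing this costs $O(\mu)$ for a feature with a large score, and $O(1)$ for a feature whose final score is not positive. The algorithm keeps a constant number of values per feature and needs no growth condition. Appendix D proves both results.

## 6. Conclusions

Selection by benefit was shown to preserve sublinear regret, at a price governed by the geometric mean of the horizon and the base algorithm's regret against zero. For gradient descent, this gives $\Theta(T^{3/4})$, or $\Theta(T^{2/3})$ after retuning. The lower bounds are asymptotic, their constants were not optimized, and their instances depend on $T$. They do not conflict with the empirical gains reported for the method, but they identify the data on which it fails, namely features that almost always occur together and matter when they do not. A betting base algorithm, with the threshold applied only in prediction, restores $\sqrt T$ regret up to a logarithmic factor.

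## Appendix A - Proofs of Lemma 1 and Theorem 2

Fix a coordinate and omit its index. Write $w_t=w(B_t)$ and $\omega_t=\omega(B_t)$.

**Proof of Lemma 1.** The floor only raises the score, so (2) gives
$$B_{t+1}\ge\Delta_{1:t}=D_{1:t}-\sum_{\tau\le t}\bar g_\tau\bar x_\tau\ge D_{1:t}-R_0.$$
Hence $B_t\ge s-1-R_0$ for every $s\in[D_{1:t-1},D_{1:t}]$. Since $\omega$ is nonincreasing,
$$\sum_t\omega_tD_t\le\int_0^\infty\omega(s-1-R_0)\,ds=1+R_0+2b\le Q.\qquad\square$$

**Proof of Theorem 2.** Let $g_t=h_t'(w_t\bar x_t)$, the partial derivative at the played point. By convexity, the regret is at most the sum over coordinates of $\sum_tg_t(w_t\bar x_t-u)$.

Monotonicity of $h'_t$ gives $g_t\bar x_t\le\bar g_t\bar x_t$, and (2) gives $-\bar g_t\bar x_t\le\Delta_t$. With $r_t\triangleq|\bar g_t-g_t|$, it follows that
$$g_t(w_t\bar x_t-u)\le\bar g_t(\bar x_t-u)+|u|\,r_t+(1-w_t)\Delta_t.\tag{5}$$
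The first term sums to at most $R(u)$.

*The gradient error.* By symmetry, assume $\bar x_t\ge0$. Smoothness gives $r_t\le(1-w_t)\bar x_t$. The integrand in (2) is nonnegative. It is at least $r_t$ on $[0,w_t\bar x_t]$, and it decreases with slope at most 1. Therefore $D_t\ge w_t\bar x_tr_t+r_t^2/2$, and
$$(1-w_t)D_t\ge w_tr_t^2+(1-w_t)r_t^2/2\ge r_t^2/2.$$
By (1), Lemma 1, and the Cauchy–Schwarz inequality, $r_{1:T}\le\sqrt{2TQ}$.

*The gate.* We have $\Delta_t\le B_{t+1}-B_t$ and $|B_{t+1}-B_t|\le|\Delta_t|\le1$. The derivative of $\sigma(\rho B+\xi)$ is at most $\rho\,\omega(B)$, and $\omega\le e\,\omega_t$ between $B_t$ and $B_{t+1}$. If the score crosses $\mu$, then $B_t\le\mu+1\le2b$, so $e\,\omega_t\ge1$. Thus, for every $v$ between $B_t$ and $B_{t+1}$,
$$|w(v)-w_t|\le e\rho\,\omega_t|\Delta_t|+\sqrt{e\,\omega_t},$$
where the last term is needed only if $\mu>-\infty$. Consequently,
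$$(1-w_t)\Delta_t\le\int_{B_t}^{B_{t+1}}(1-w(v))\,dv+e\rho\,\omega_t\Delta_t^2+\sqrt{e\,\omega_t}\,|\Delta_t|.$$
The integrals sum to at most $\int_0^\infty\omega=2b$. By Lemma 1, $\sum_t\omega_t\Delta_t^2\le\min\{T,\kappa Q\}$. By Cauchy–Schwarz, the last terms sum to at most $\sqrt{e\kappa TQ}$. Summing (5) over rounds and coordinates proves (4). $\square$

For SGD with constant rate, any step without clipping satisfies
$$\Delta_t=D_t+\frac{\bar x_{t+1}^2-\bar x_t^2}{2\eta}-\frac\eta2\,\bar g_t^2.\tag{6}$$

**Curvature is needed.** Run the MDL Mixture with $k=1$, fixed $\xi$, $\gamma=-\infty$, and $\eta=T^{-1/2}$. For $t\le T/2$, let $f_t(x)=\pm x$, with the sign chosen so that $B_t\Delta_t\le0$. Let $f_t=0$ afterwards.

Then $|B_t|\le1$ and $D_t=0$. In the first half, (6) gives $\bar x_t^2=2\eta B_t+\eta^2(t-1)$, so no clipping occurs for large $T$. Since $w'$ is bounded below on $[-1,1]$, there is a $c>0$ for which
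$$\mathrm{Regret}(0)=-\sum_tw_t\Delta_t\ge-\int_0^{B_{T+1}}w+c\sum_{t\le T/2}\bar x_t^2=\Omega(T).$$

## Appendix B - Proofs of Theorem 3, Corollary 4, and Proposition 5

Let $u_i=1$ for $i\le m/2$, $u_i=-1$ for $m/2<i\le m$, and $u_i=0$ otherwise. The sequences are built from two moves. Between moves, the features in each of the two groups have identical states. Let $p$ and $q$ be the base values of the first and second group, and let $s=p+q$ and $v=p-q$. The algorithm is deterministic, so choosing moves from its state defines a fixed sequence.

* A *batch* consists of the $m$ examples $(\mathbf e_i,u_i)$. It maps $p$ to $p+\eta\sigma(-p)$ and $q$ to $q-\eta\sigma(q)$. It raises $v$ by at most $2\eta$. By the mean value theorem, it multiplies $s$ by a factor in $[1-\eta/4,1]$.

* A *common round* has $\mathbf a=\mathbf e_1+\dots+\mathbf e_m$ and $y=-\mathrm{sign}(s)$. Both gradients have the sign of $s$, so $s$ takes a step of at most $2\eta$ in the direction of zero. Let $z$ be the played log-odds, and let $w_+$ and $w_-$ be the gates of the two groups. Then $v$ decreases by
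$$\eta\,\big[\sigma(z+(1-w_+)p)-\sigma(z+(1-w_-)q)\big].\tag{7}$$

Both moves preserve $|s|\le2\eta$. If $v\ge2\eta$, then $p\ge0\ge q$, and (7) lies in $[0,\eta v/4]$.

**Proof of Theorem 3.** Let $c_1=1/600$ and $\delta=c_1\sqrt{\eta+b/T}$. Then $\eta\le\delta/4$ and $m\delta\le c_1$.

Present a batch whenever $v<\delta$, and a common round otherwise, stopping after $T$ rounds. Then $0\le v\le\delta+2\eta$ between moves, so $|\bar x_{i,t}|\le\delta$ throughout. No clipping occurs, and every log-odds evaluated by the algorithm has magnitude at most $m\delta\le1$.

*The gates do not open.* When a feature occurs, $|\bar g_t|\ge\sigma(-1)\ge1/4$ and $D_t\le\delta^2/8$. By (6) and $\eta T\ge1$, the sum of $\Delta_t$ over any interval is at most
$$\frac{\delta^2}{2\eta}+T\Big(\frac{\delta^2}8-\frac\eta{32}\Big)^+\le\frac{c_1^2(1+b)}2+\frac{c_1^2b}8\le2c_1^2b.$$
A score equals such a sum plus either $0$ or $\gamma\le0$. Hence $B_{i,t}\le2c_1^2b\le\min\{b,\,2\delta^2T\}$, and all gates are at most $3/4$.

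*The comparator gains.* Since $\sigma'\ge1/6$ on $[-1,1]$, (7) is at least $\eta\delta/24$ in every common round. Suppose there are $N$ common rounds and $n$ complete batches. Here $n\ge1$ because $m\le T$.

Since $v\ge0$, we have $N\eta\delta/24\le2\eta n$. Thus $T\le N+2mn\le50n/\delta$. Relative to $\mathbf 0$, the comparator gains nothing in a common round, and it gains $\log(2\sigma(1))\ge1/3$ on each example of a batch. Its total gain is at least $m\delta T/150$.

*The learner gains little.* For $i\le m$, we have $|\partial_if_t(\mathbf 0)-\bar g_{i,t}|\le m\delta/4$. Convexity and (2) give
$$f_t(\mathbf 0)-f_t(\mathbf x_t)\le-\nabla f_t(\mathbf 0)\cdot\mathbf x_t\le\sum_{i\le m}w(B_{i,t})\Delta_{i,t}+\frac{m^2\delta^2}4.$$
Because $w$ is nonnegative and nondecreasing,
$$\sum_tw(B_{i,t})\Delta_{i,t}\le\int_0^{B_{i,T+1}}w\le2\delta^2T.$$
This step is the potential argument of Gofer and Mansour (2016). The learner's total gain is therefore at most $2m^2\delta^2T\le m\delta T/300$.

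Subtracting the two gains, $\mathrm{Regret}(\mathbf u)\ge m\delta T/300$. $\square$

**Proof of Corollary 4.** For the upper bound, apply Theorem 2, using (3) with $Z=k$ and $Q=\eta T/2+3b\le T$.

Theorem 3 with $m=2$ gives the lower bound $\Omega(T\sqrt\eta+\sqrt{bT})$. For the remaining term, present $(\mathbf e_1,1)$ for $\lfloor1/(2\eta)\rfloor$ rounds, followed by zero feature vectors. The played coefficient stays below $1/2$, so $\mathrm{Regret}(\mathbf e_1)=\Omega(1/\eta)$. $\square$

**Proof of Proposition 5.** Take $m=k$ and $\delta=T^{-1/8}$. Present batches until $v\ge\delta$, and only common rounds afterwards.

Each batch raises $v$ by at least $\eta/2$, so there are $n\le3\delta/\eta$ batches. They take $kn=o(T)$ rounds. During them, the learner gains at most $kn\delta\le3kT^{1/4}$ relative to $\mathbf 0$.

We claim that in every common round, every feature has $1-w(B_t)\le T^{-2}$ and $D_t\ge\eta/2$. Suppose this holds in the common rounds before $t$. By (7), $v\ge\delta-1/T$, so $\delta/3\le|\bar x_t|\le\delta$. By (6),
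$$B_t\ge\frac{\bar x_t^2}{2\eta}-\frac{n\eta}2\ge\frac{T^{1/4}}{18}-1.$$
For large $T$, (1) then gives $1-w(B_t)\le T^{-2}$. Hence $|z-ks/2|\le kT^{-2}$, and so $|z|\le1$. All evaluated log-odds lie in $[-2,2]$, where $\sigma'\ge1/10$. Thus $D_t\ge\delta^2/180\ge\eta/2$, which proves the claim.

In a common round,
$$f_t(\mathbf x_t)-f_t(\mathbf 0)\ge-yz/2\ge k|s|/4-kT^{-2}.$$
Each such round changes $s$ by at least $2\eta\sigma(-2)\ge\eta/5$, so two consecutive values of $|s|$ sum to at least $\eta/5$. The common rounds therefore cost $\Omega(k\eta T)=\Omega(k\sqrt T)$, which dominates the earlier gain. $\square$

## Appendix C - Proof of Theorem 6

We use Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches 4 with probability at most $1/4$.

*Two facts about $P_\varepsilon$.* The logistic loss at log-odds $z$ is $\log2+\Phi(z)-yz/2$, where $\Phi(z)\triangleq\log\cosh(z/2)$. We have $|\Phi'(z)|\le|z|/4$, and $\Phi''\ge1/10$ on $[-2,2]$.

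Fix one feature, and let $x'_t$ be the played coefficient of the other. On the example $(1,1)$, the label is fair and
$$\Delta_t=\Phi(x'_t)-\Phi(x'_t+\bar x_t)+y_t\bar x_t/2,\qquad\bar g_t=\Phi'(x'_t+\bar x_t)-y_t/2.\tag{8}$$
On every example, $|\Delta_t|\le|\bar x_t|$. Writing $\mathbb E_t$ for expectation given the past, the first fact is
$$\mathbb E_t\Delta_t\le(\varepsilon+|x'_t|)\,|\bar x_t|-\bar x_t^2/40.\tag{9}$$

The conditional expected regret of a round is an average of Kullback–Leibler divergences, so it is nonnegative. When $|x_{1,t}|\le1/2$, the example $\mathbf e_1$ contributes at least $c_2\varepsilon$ for an absolute $c_2>0$. The second fact is thus
$$\mathbb E\,\mathrm{Regret}(\mathbf u^*)\ge c_2\,\varepsilon\sum_t\Pr\big(|x_{1,t}|\le\tfrac12\big).\tag{10}$$

*One step.* Consider a round with $\eta\triangleq\eta_t\le\theta$ and $|x'_t|\le\theta\sqrt\eta$. Since also $\varepsilon\le\theta\sqrt\eta$, (8) and (9) give
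$$\mathbb E_t\Delta_t\le-\frac{\bar x_t^2}{80}+80\theta^2\eta,\qquad|\mathbb E_t\bar g_t|\le\frac{|\bar x_t|}4+2\theta\sqrt\eta,\qquad\mathbb E_t\bar g_t^2\ge\frac18.$$

The first bound gives no downward drift near $\bar x_t=0$, so we add a bounded correction. Let $\chi(\zeta)\triangleq((1-\zeta^2)^+)^2$. Its derivative is 8-Lipschitz, $|\chi'(\zeta)|\le4|\zeta|$, and $\chi''(\zeta)\le12\zeta^2-4$ almost everywhere. Put $\zeta_t=\bar x_t/\sqrt{\eta_t}$ and
$$Y_t\triangleq\chi(\zeta_t-\sqrt\eta\,\bar g_t)-\chi(\zeta_t).$$
Taylor's formula gives $|Y_t|\le4|\bar x_t|+4\eta$ and
$$Y_t\le-\chi'(\zeta_t)\sqrt\eta\,\bar g_t+12\bar x_t^2+12\eta^2-2\eta\bar g_t^2.$$
Taking expectations,
$$\mathbb E_tY_t\le14\bar x_t^2+\eta\big(16\theta^2+12\eta-\tfrac14\big)\le14\bar x_t^2-\eta/8.$$

Let $\lambda=1/2240$, $c_0=\lambda/16$, and $X_t=\Delta_t+\lambda Y_t$. Since $80\theta^2\le c_0$,
$$\mathbb E_tX_t\le-c_0(\bar x_t^2+\eta),\qquad X_t^2\le8(\bar x_t^2+\eta).$$
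Let $\nu=c_0/16$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ yields
$$\mathbb E_t\exp\{\nu(X_t+c_0\eta_t/2)\}\le1.\tag{11}$$

Finally, $Y_t\ge\chi(\zeta_{t+1})-\chi(\zeta_t)$. Without clipping, this holds because $\eta_{t+1}\le\eta_t$ and $\chi$ is nonincreasing in $|\zeta|$. With clipping, it holds because $\chi(\zeta_{t+1})=0$. The sum of $Y_t$ over any interval is therefore at least $-1$.

*The first rounds.* Let $t_0$ be a constant, chosen below. Let $\mathcal E$ be the event that in every round $t<t_0$, the example is $(1,1)$ and $y_t=-\mathrm{sign}(\bar x_{1,t})$. Then $\Pr(\mathcal E)\ge4^{1-t_0}$.

On $\mathcal E$, the two features have identical states, so $x'_t\bar x_t\ge0$. By (8), $\Delta_t\le-|\bar x_t|/2$, and $\bar g_t$ has the sign of $\bar x_t$ and magnitude at least $1/2$. No clipping occurs, and $|\bar x_t|+|\bar x_{t+1}|\ge\eta_t/2$. Summing,
$$B_{t_0}\le1-\eta_{1:t_0-1}/8.$$

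*The remaining rounds.* Let $K=2+\nu^{-1}\log4$. Since $\eta_{1:t}\ge\eta_1t^{1-\beta}$, we can choose $t_0$, depending only on $\rho,\eta_1,\beta$, such that for all $t\ge t_0$ and all $\xi\le0$,
$$\eta_t\le\theta\qquad\text{and}\qquad\exp\{\xi+\rho(K-c_0\eta_{1:t-1}/2)\}\le\theta\sqrt{\eta_t}.\tag{12}$$

Condition on $\mathcal E$. Let $t^*$ be the first round from $t_0$ on in which $\|\mathbf x_t\|_\infty>\theta\sqrt{\eta_t}$. Inequality (11) holds for both features in the rounds from $t_0$ to $t^*-1$. Apply Ville's inequality to the two stopped products. With probability at least $1/2$, both scores satisfy
$$B_t\le B_{t_0}+1+\nu^{-1}\log4-\frac{c_0}2\sum_{\tau=t_0}^{t-1}\eta_\tau\le K-\frac{c_0}2\,\eta_{1:t-1}$$
for all $t_0\le t\le\min\{t^*,T\}$. Since $|x_t|\le e^{\xi+\rho B_t}$, (12) then forces $t^*>T$.

By (10), the expected regret is at least $c_2\,\varepsilon\,4^{-t_0}(T-t_0)=\Omega(T^{1-\beta/2})$.

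If $\eta_1\le\theta$ and $\xi$ is sufficiently negative, then (12) holds with $t_0=1$. The event $\mathcal E$ is then certain, which proves the last statement. $\square$

## Appendix D - Proofs of Proposition 7 and Theorem 8

**Proof of Proposition 7.** Until a score exceeds $\mu$, the algorithm plays $\mathbf 0$. During this time, (9) with $x'_t=0$ and $\Delta_t^2\le\bar x_t^2$ give
$$\mathbb E_te^{\Delta_t/80}\le1+\frac1{80}\Big(\varepsilon|\bar x_t|-\frac{\bar x_t^2}{80}\Big)\le e^{20\varepsilon^2/80}.$$
Apply Ville's inequality to each feature. With probability at least $1/2$, both scores are at most $80\log4+20\varepsilon^2T\le\mu$, up to and including the first time that one of them exceeds $\mu$. On this event there is no such time, so $\mathbf x_t=\mathbf 0$ in every round. The claim follows from (10). $\square$

**Proof of Theorem 8.** Training does not depend on $\mu'$, and (3) holds with $Z=d$. Since $R_0=1$ and $b=1-\xi$, Theorem 2 without its last term bounds the regret of the unpruned vectors $\mathbf x_t$ by $O(\|\mathbf u\|_1\sqrt{T\log T}+k)$. It remains to bound the cost of pruning.

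Fix a round and omit its index. Let $J$ be the set of pruned coordinates, and let $g_i=\partial_if(\mathbf x)$. Since $\sigma'\le1/4$,
$$f(\mathbf x^R)-f(\mathbf x)\le-\sum_{i\in J}g_ix_i+\frac18\Big(\sum_{i\in J}a_ix_i\Big)^2.$$
By (2),
$$-g_ix_i=w(B_i)\big[-\bar g_i\bar x_i+(\bar g_i-g_i)\bar x_i\big]\le w(B_i)\Delta_i+a_i^2\bar x_i^2/4.$$
By Cauchy–Schwarz, $(\sum_{i\in J}a_ix_i)^2\le d\sum_{i\in J}a_i^2\bar x_i^2$. Together with (3), these give
$$f(\mathbf x^R)-f(\mathbf x)\le\sum_{i\in J}\big[w(B_i)\Delta_i+d\kappa D_i\big].$$

Now fix a coordinate and take the expectation over $\mu'$. The function $F(B)\triangleq w(B)\Pr(\mu'\ge B)$ takes values in $[0,1]$, is 2-Lipschitz, and vanishes for $B\ge2\mu$. Therefore
$$F(B_t)\Delta_t\le\int_{B_t}^{B_{t+1}}F+\Delta_t^2\,\mathbf 1\{B_t\le2\mu+1\}.$$
The expected total cost of pruning this coordinate is thus at most
$$\min\{2\mu,B_{T+1}^+\}+(d+1)\kappa\sum_tD_t\,\mathbf 1\{B_t\le2\mu+1\}.$$
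By Lemma 1, the last sum is at most $B_{T+1}+1$. Applying the lemma at the last round with $B_t\le2\mu+1$ shows that the sum is also at most $2\mu+3$. Summing over the coordinates completes the proof. $\square$
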